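# QP Based PINN Training Solves Nonlinear Inverse Problems from a Cold Start

Claude

*Autonomous unpublished manuscript*

## Abstract

Physics-Informed Neural Networks (PINNs) are widely used to recover the coefficients of a partial differential equation (PDE) from noisy measurements. Their training problem is nonconvex even before networks are introduced, and existing statistical guarantees assume that it has been solved. We prove a guarantee for the training iterates themselves. We study the quadratic program (QP) based gradient descent law of Williams, Leon and Scheinker, with the data constraint imposed at every dyadic scale. For a class of elliptic and parabolic inverse problems, sufficiently wide networks of any depth reach the statistical accuracy of the problem from random initialization, and keep that accuracy at all later iterations. No warm start, tangential cone condition or stopping rule is needed. For Darcy flow and the Schrödinger equation, polynomial width and polynomially many iterations give the rates known for global penalized least squares. These rates are minimax optimal for both fields and for the Schrödinger potential. For finitely many unknown coefficients the rate is $N^{-1/2}$, and with noiseless data a fixed finite set of sensors gives arbitrary accuracy.

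## 1 Introduction

A PINN (Raissi et al., 2019) treats an inverse problem by training a field and an unknown coefficient together, so that they fit both the measurements and a PDE. The coefficient multiplies the field or its derivatives. The loss is therefore nonconvex in function space, and widening the network does not remove this nonconvexity. Whether training nevertheless finds the right coefficient is a basic question about the method. Wang (2026) describes its status as follows: "at least for PINN-type methodologies, the question of rigorous statistical-algorithmic guarantees yet seems out of reach".

We give such a guarantee, starting from the proposal of Williams, Leon and Scheinker (2024). They minimize the physics loss subject to fitting the data at the noise level, by QP based gradient descent (QPGD). Their convergence statement requires a unique minimizer and a nonvanishing constraint gradient. They note that networks are unlikely to satisfy these hypotheses, and they recommend pretraining to avoid poor "islands" of the feasible set. We show that a multiscale version of their constraint excludes all inaccurate stationary points in function space, and that QPGD on wide networks takes advantage of this. Our hypotheses concern the PDE and the sensors. Nothing is assumed about the training trajectory.

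QPGD comes from control barrier functions (Ames et al., 2017). It discretizes the safe gradient flow (Allibhoy and Cortés, 2024) and is closely related to dynamic barrier descent (Gong et al., 2021). With a clipped multiplier it is an exact penalty QP step (Fletcher, 1987), whose descent property is classical. We combine that property with a distance estimate to bound the last iterate.

In the machine learning literature, global convergence of wide PINNs is known for classes of forward problems, including nonlinear ones (Sirignano et al., 2026). For inverse problems, Atchadé and Mukherjee (2026) estimate finitely many coefficients at rate $N^{-1/2}$ by debiasing a global empirical risk minimizer. Doumèche (2026) obtains minimax rates under imperfect physics with kernel estimators. Our treatment of the networks uses lazy training (Chizat et al., 2019), the Hessian argument of Liu et al. (2020), and a Fourier representation in the manner of Barron (1993).

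In the inverse problems literature, Kaltenbacher (2018) studies minimization of the model error under a discrepancy constraint. Iterative methods for joint field and coefficient formulations are analyzed locally, under tangential cone conditions (Kaltenbacher and Nguyen, 2021). Nickl et al. (2020) prove rates for global minimizers in the Darcy and Schrödinger models. Polynomial time algorithms are known through specially initialized Langevin dynamics (Nickl and Wang, 2024) and through smoothing followed by a quadratic fit (Wang, 2026). The latter is much cheaper than the bounds proved here. What is new is that joint gradient training of the nonconvex problem reaches the same rates. Multiscale constraints go back to Nemirovski (1985), see also Grasmair et al. (2018), and our sensor condition is related to the determining nodes of Foias and Temam (1984).

## 2 Problem Statement and Intuition

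Let $\Omega\subset(0,1)^d$ be a Lipschitz domain. We write $\|\cdot\|$ for the $L^2$ or Euclidean norm, and $t_+=\max\{t,0\}$. Let the integer $s_i\ge1$ be the order of the PDE in the $i$-th variable. We suppose that the $s_i$ are equal or that $\Omega$ is a box, and that

$$r:=\Big(\sum_{i=1}^d 1/s_i\Big)^{-1}>\tfrac12 .$$

Let $H$ be the space of restrictions to $\Omega$ of functions with $v,\partial_1^{s_1}v,\dots,\partial_d^{s_d}v\in L^2(\mathbb R^d)$, with the quotient norm. For a second order elliptic equation in $d\le3$ we have $H=H^2(\Omega)$ and $r=2/d$.

Since $r>1/2$, $H$ embeds in $C(\bar\Omega)$. There is also an extension operator that is bounded in both $H$ and $L^2$. Let $Dv$ list the lower order derivatives $\partial^\nu v$, those with $\sum_i\nu_i/s_i<1$. Extension and Plancherel's theorem give, for every $\eta>0$,

$$\|Dv\|\le\eta\|v\|_H+C_\eta\|v\|. \tag{1}$$

The coefficient $p$ lies in $\mathcal P$, which is either a Euclidean space or $H^j(\Omega)$. The PDE and boundary residuals form one element $\mathcal R(u,p)$ of a Hilbert space $Y$. We observe a field $u^*\in H$ at $N$ sensors:

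$$y_i=u^*(x_i)+\xi_i .$$

The $\xi_i$ are independent centered Gaussians with variance at most $\delta^2$, and $\delta>0$ is known. Put $\sigma=\delta/\sqrt N$ and suppose $\sigma\le1$. The physics may be imperfect. For a reference coefficient $p^*$ we set

$$\rho=\|\mathcal R(u^*,p^*)\|_Y,\qquad B_p=\mathcal R(u^*,p)-\mathcal R(u^*,p^*).$$

A *level* is a number $k\in\{1,2,4,\dots\}$ with $k\le N$. At level $k$, tile $\mathbb R^d$ by the lattice of half-open boxes $Q$ with sides $k^{-r/s_i}$. These boxes have volume $1/k$, and at most $2^dk$ of them meet $\Omega$. If $Q$ contains $N_Q$ sensors, define

$$l_k(v)^2=\frac1{2^dk}\sum_{Q:\,N_Q>0}\frac1{N_Q}\Big(\sum_{x_i\in Q}v_i\Big)^2,$$

where $v_i=v(x_i)$ if $v$ is a function. This is a mean square data loss computed after binning. With a tolerance $z\ge3$, we minimize $F$ subject to $G\le0$, where

$$F(u,p)=\tfrac12\|\mathcal R(u,p)\|_Y^2+\lambda J(p),\qquad G(u)=\frac1N\sum_k\big(l_k(u-y)-z\delta\big)_+^2-\sigma^2. \tag{2}$$

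The penalty $J$ vanishes on the coefficients considered plausible, such as viscosities in a given interval. The function $G$ is convex with Lipschitz gradient, since each summand is a squared distance to a ball composed with an affine map.

For intuition, take $\mathcal L_pu=-\nabla\cdot(p\nabla u)$ and exact physics. Then

$$\mathcal R(u,p)=\mathcal L_p(u-u^*)+B_p .$$

On the feasible set the local averages of $u-u^*$ are small. The first term is therefore small or oscillatory, while the second is smooth, so the two are nearly orthogonal. Moving $u$ toward $u^*$ reduces the first term. Moving $p$ toward $p^*$ reduces the second, but it also changes $\mathcal L_p$. If $p$ moves more slowly, by a fixed factor $\kappa$, this side effect is dominated by the gain. Thus $(u^*-u,\kappa(p^*-p))$ is a descent direction until the error reaches the statistical level, even when $p$ is far from $p^*$.

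## 3 Design and Global Convergence

We use fully connected networks of any fixed depth $L\ge1$ and width $m$. The activation is GELU, $\psi(t)=t\Phi(t)$, with $\Phi$ the standard normal distribution function. For an input scale $S\ge1$, let

$$q^1=S(W^1x+w^1),\qquad h^\ell=\psi(q^\ell),\qquad q^{\ell+1}=m^{-1/2}W^{\ell+1}h^\ell+w^{\ell+1}.$$

All weights $\vartheta=(W^\ell,w^\ell,a)$ are trained, starting from independent standard Gaussians $\vartheta^0$. The network $\phi(\vartheta)$ is the function $m^{-1/2}a^Th^L$ minus its value at initialization.

Write $\theta=(\theta_u,\theta_p)$ and $u_\theta=\phi(\theta_u)$. A functional coefficient is represented by a second network, $p_\theta=p^0+\phi(\theta_p)$. A vector coefficient is trained directly: $p_\theta=\theta_p$, starting at $p^0$. Set

$$f(\theta)=F(u_\theta,p_\theta),\qquad g(\theta)=G(u_\theta),\qquad V_\beta=f+\beta g_+ .$$

For a gain $c>0$, QPGD with its multiplier clipped at $\beta$ is

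$$\theta^{(t+1)}=\theta^{(t)}-\gamma_t\,\omega(\theta^{(t)}),\qquad \omega=\nabla f+\alpha\nabla g,\qquad \alpha=\min\Big\{\beta,\frac{(cg-\nabla f^T\nabla g)_+}{\|\nabla g\|^2}\Big\}. \tag{3}$$

If $\nabla g=0$, take $\alpha=\beta$ when $g>0$ and $\alpha=0$ otherwise. The learning rate $\gamma_t$ is the first of $1/c,1/(2c),1/(4c),\dots$ for which, at $\theta=\theta^{(t)}$,

$$V_\beta(\theta-\gamma\omega)\le V_\beta(\theta)-\gamma\big[\tfrac12\|\omega\|^2+c(\beta g_+-\alpha g)\big]. \tag{4}$$

Fix an integer $n>\max_is_i+d/2$, with $n\ge j$ in the functional case, and let $\mathcal X=H^n((0,1)^d)$. We make four assumptions.

**Assumption 1.** The penalty $J:\mathcal P\to[0,\infty)$ is convex with Lipschitz gradient, the set $\Pi=\{J\le1\}$ is bounded, and $J(p^*)=J(p^0)=0$.

In particular $V_\beta(\theta^{(0)})$ does not depend on $\lambda$. We set $\lambda=1+V_\beta(\theta^{(0)})$.

**Assumption 2.** The residual is $\mathcal R(u,p)=\mathcal L_pu+\mathcal N_p(u)$, with $\mathcal L_p$ linear and both terms affine in $p$. For all $p\in\Pi$ and $u,v\in H$,

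$$\|\mathcal L_pv\|_Y\le C_0\|v\|_H,\qquad \|v\|_H\le C_0\big(\|\mathcal L_pv\|_Y+\|v\|\big),\qquad \|\mathcal N_p(u)-\mathcal N_p(v)\|_Y\le C_0\|D(u-v)\|.$$

**Assumption 3.** For all $u\in H$ and $p,p'\in\mathcal P$,

$$\|\mathcal R(u,p)-\mathcal R(u,p')\|_Y\le C_0(1+\|u\|_H)\|p-p'\|_{\mathcal P}.$$

The map $\mathcal R:\mathcal X\times\mathcal P\to Y$ is differentiable. Its derivative is Lipschitz on balls about the origin, with a constant polynomial in the radius.

**Assumption 4.** There are $c_0>0$ and $k_N\in[1,N]$ with the following property. For every level $k\le k_N$ and every box $Q$ of that level meeting $\Omega$, either $Q$ or one of its $3^d-1$ neighbors contains at least $c_0N/k$ sensors.

Assumption 2 is the usual elliptic or parabolic a priori estimate, together with a Lipschitz lower order term of any size. The forward problem may have several solutions. Assumption 4 holds with $k_N\asymp N$ for fine regular grids. For independent uniform sensors, Chernoff's inequality and a union bound give $k_N\asymp N/\log N$ with probability tending to one.

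Two numbers measure the difficulty of the inverse problem. We call a pair $A\ge1$, $b\ge0$ *$\eta$-admissible* if

$$|\langle\mathcal L_pv,B_p\rangle_Y|\le\big(\eta\|v\|_H+A\|v\|\big)\big(\|B_p\|_Y+b\big)\qquad\text{for all }v\in H,\ p\in\Pi. \tag{5}$$

This quantifies the near orthogonality described in Section 2. We verify it for every example in Section 4.

**Theorem 1.** *Let Assumptions 1–4 hold. There are constants $\eta>0$ and $C\ge1$, depending only on the model in Assumptions 1–3, on $c_0$ and $z$, and on a bound for $\|u^*\|_H$, such that the following is true. Let $(A,b)$ be $\eta$-admissible, put*

$$\varepsilon=\rho+b+A^{1+1/(2r)}\sigma,$$

*and suppose that $k_N\ge CA^{1/r}$ and $\beta\ge C\varepsilon^2/\sigma^2$. Let $\zeta\in(0,1)$.*

*(i) For every $S\ge1$ there is $m_0$, and for every $m\ge m_0$ there is $T$, such that with probability at least $1-\zeta-2e^{-(z-2)^2}$ the iterates of (3) satisfy, for all $t\ge T$,*

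$$\|u^{(t)}-u^*\|_H+\|\mathcal R(u^*,p^{(t)})\|_Y\le C\varepsilon, \tag{6}$$

$$\|u^{(t)}-u^*\|\le C\min_{k\le k_N}\big(\sigma\sqrt k+\varepsilon k^{-r}\big). \tag{7}$$

*(ii) Suppose that $u^*$ extends to $H^{\max s_i+1}(\mathbb R^d)$ and, in the functional case, that $p^*-p^0$ extends to $H^{j+1}(\mathbb R^d)$, with norms at most $M$, where $M\ge1$. If $S\ge M\sqrt\beta/\sigma$, one can take*

$$m_0\le C'(NS/\zeta)^{C'},\qquad T\le C'\big(NS\log(2m)/\zeta\big)^{C'},$$

*where $C'$ depends also on $L$ and $c$.*

The proof is in the appendix. It uses the Lyapunov function

$$U(\theta)=\tfrac12\|\theta_u-\bar\theta_u\|^2+\tfrac\kappa2\|\theta_p-\bar\theta_p\|^2+\tfrac1cV_\beta(\theta), \tag{8}$$

where $\bar\theta$ approximately represents $(u^*,p^*)$. The weight $\kappa$ selects the descent direction of Section 2. The weight $1/c$ makes the terms $\alpha g$ cancel, so no information about the evolution of the multiplier is needed.

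**On implementation:** The quantities $\kappa$, $A$, $b$ and $\rho$ are not inputs to (3). The clip $\beta$ only has to be large enough, and increasing it does not worsen (6) or (7). There is no pretraining and no smoothness penalty on the field. Each iteration needs the two gradients in (3) and the function values in (4). The theorem concerns plain gradient steps on wide networks, with the integrals in $F$ evaluated exactly. We have not tried to make the exponent $C'$ small.

## 4 Case Studies: Darcy Flow, Schrödinger Potentials and Scalar Coefficients

Let $\Omega$ be smooth and $d\le3$, and let $\mathfrak f,\mathfrak g$ be smooth and strictly positive. Consider

$$\text{Darcy:}\qquad-\nabla\cdot(p\nabla u)=\mathfrak f,\quad u|_{\partial\Omega}=0,\qquad j>d/2+1,$$

$$\text{Schrödinger:}\qquad-\Delta u+pu=0,\quad u|_{\partial\Omega}=\mathfrak g,\qquad j>d/2,$$

with $j$ an integer. The field $u^*$ solves the equation for a coefficient $p^\dagger$ with $\|p^\dagger\|_{H^j}\le R_0$ and $p^\dagger\ge p_{\min}>0$.

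We take $Y=L^2(\Omega)\times H^{3/2}(\partial\Omega)$. The boundary loss is thus a trace norm, in the spirit of the consistent losses of Bonito et al. (2024). For sufficiently large constants $R_1,R_2$, let

$$J(p)=(\|p\|_{H^j}-R_1)_+^2+R_2\|(p_{\min}/2-p)_+\|^2 .$$

The initial coefficient $p^0$ is any fixed smooth function with $J(p^0)=0$, for instance the constant $p_{\min}$.

**Corollary 2.** *Fix $\delta,z,\zeta$ and take independent uniform sensors, $\beta=N$ and $S=N^3$. There are a width $m$ and a time $T$, both polynomial in $N$, such that with probability at least $1-\zeta-2e^{-(z-2)^2}-o(1)$ the following bounds hold for all $t\ge T$. The constants are uniform in $p^\dagger$.*

| Model | $L^2$ error of $u^{(t)}$ | $L^2$ error of $p^{(t)}$ |
|---|---|---|
| Darcy | $CN^{-(j+1)/(2j+2+d)}$ | $CN^{-(j-1)/(2j+2+d)}$ |
| Schrödinger | $CN^{-(j+2)/(2j+4+d)}$ | $CN^{-j/(2j+4+d)}$ |

These are the rates of Nickl et al. (2020) and Wang (2026), with no logarithmic loss. As those papers explain, both field rates and the rate for the potential are minimax optimal. We do not claim optimality for the Darcy coefficient.

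With finitely many unknowns, the number of sensors needed does not grow with the accuracy.

**Corollary 3.** *Let Assumptions 1–4 hold with $\mathcal P$ finite dimensional, and let $p\mapsto\mathcal R(u^*,p)$ be injective. There are $k_0$ and $C$, depending on $u^*$ but not on $N$ or $\delta$, with the following property. If $k_N\ge k_0$ and $\beta\ge C(1+\rho^2/\sigma^2)$, then Theorem 1 applies and gives*

$$\|p^{(t)}-p^*\|+\|u^{(t)}-u^*\|_H\le C\big(\rho+\delta/\sqrt N\big).$$

Under exact physics, the field and the coefficients both converge at rate $N^{-1/2}$. If the data are also noiseless, $\delta$ can be chosen arbitrarily small. One fixed finite set of sensors then yields any prescribed accuracy.

Polynomial nonlinearities are covered after truncation. Let $\chi$ be smooth and compactly supported, and equal to the identity on an interval containing the values of the true field and its relevant derivatives. The Burgers residual

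$$u_t+p_1\chi(u)\chi(u_x)-p_2u_{xx}$$

has $(s_1,s_2)=(2,1)$ and $r=2/3$. The steady planar Navier–Stokes equation for an observed stream function, with unknown viscosity and each nonlinear factor truncated, has $s_1=s_2=4$ and $r=2$. In both cases we keep the viscosity positive on $\Pi$ and measure initial and boundary errors in their trace norms. Assumption 2 then follows from the energy estimate for the heat equation and from the estimate for the clamped biharmonic problem on a smooth domain (Agmon et al., 1959).

Corollary 3 also covers a smooth version of the capacitor of Williams et al. (2024). Here $\Delta u=0$ and $u|_{\partial\Omega}=p\,\mathfrak g$, with a nonzero electrode profile $0\le\mathfrak g\le1$ and an unknown voltage $p$. This example shows why (2) uses several scales. The original constraint is

$$\sum_i(u(x_i)-y_i)^2\le(N-1)z^2\delta^2 .$$

Take $z\ge1$ and noise of variance $\delta^2$. The exact solutions are $pu_1$, with $0<u_1\le1$ in $\Omega$, and the minimum of the left side over $p$ is distributed as $\delta^2\chi^2_{N-1}$. By the central limit theorem, for large $N$ the slack exceeds $\delta^2\sqrt N$ with probability above $0.15$. The feasible voltages then fill an interval of length at least $2\delta N^{-1/4}$, and each of them gives a global minimizer. The multiscale constraint brings this uncertainty down to order $\delta N^{-1/2}$.

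## 5 Conclusion

A data constraint at the noise level can make joint training of a field and its coefficient globally reliable. It makes the two components of the residual nearly orthogonal, which gives a descent direction toward the truth. QPGD turns this direction into an error bound for every sufficiently late iterate. For the standard elliptic coefficient problems, the trained networks match the rates of global penalized least squares. The analysis requires wide networks, exact integrals and sensors spread through the domain. Moderate widths, finite collocation sets, Adam and purely boundary measurements are left open.

## Appendix

Throughout, $C$ denotes a constant with the dependencies stated in Theorem 1, and may change from line to line. Constants in the network estimates may also depend on $L$. We write $\langle\cdot,\cdot\rangle_\kappa$ for the inner product that weights the $\theta_p$ block by $\kappa\in(0,1]$.

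**Proposition 4 (Lyapunov Function).** *If $\gamma c\le1$ and $\gamma(L_f+\beta L_g)\le1$, where $L_f,L_g$ are Lipschitz constants of $\nabla f,\nabla g$ along the step, then (4) holds. Every accepted step $\theta\to\theta^+$ decreases $V_\beta$ by at least $\frac\gamma2\|\omega\|^2$. If also $\nabla g^T(\theta-\bar\theta)\ge g(\theta)$, then*

$$U(\theta^+)-U(\theta)\le-\gamma\big[\langle\nabla f,\theta-\bar\theta\rangle_\kappa+\beta g_+\big]. \tag{9}$$

*Proof.* Put $\varpi=cg-\nabla g^T\omega$. By (3), $\varpi\le0$ if $\alpha=0$, $\varpi=0$ if $0<\alpha<\beta$, and $\varpi\ge0$ if $\alpha=\beta$. Hence $\beta\varpi_+=\alpha\varpi$. Since $g-\gamma\nabla g^T\omega=(1-\gamma c)g+\gamma\varpi$, Taylor's theorem gives

$$V_\beta(\theta-\gamma\omega)\le f-\gamma\nabla f^T\omega+(1-\gamma c)\beta g_++\gamma\alpha\varpi+\tfrac\gamma2\|\omega\|^2 .$$

The right side equals that of (4). The decrease follows because $\beta g_+\ge\alpha g$.

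As $g$ does not depend on $\theta_p$, the quadratic part of (8) changes by at most

$$-\gamma\langle\nabla f,\theta-\bar\theta\rangle_\kappa-\gamma\alpha g+\tfrac{\gamma^2}2\|\omega\|^2 .$$

Adding $1/c$ times (4) and using $\gamma c\le1$ gives (9). ∎

**Proposition 5 (What the Constraint Controls).** *There is an event $\mathcal E$, of probability at least $1-2e^{-(z-2)^2}$, on which the following hold for every $u\in H$. First, $G(u)\le2\|u-u^*\|_\infty^2$, and $G(u)=-\sigma^2$ if $\|u-u^*\|_\infty\le\sigma$. Second, for every level $k\le k_N$,*

$$\|u-u^*\|^2\le Ck\big(\sigma^2+G(u)_+\big)+Ck^{-2r}\|u-u^*\|_H^2. \tag{10}$$

*Proof.* Let $\mathcal E$ be the event that $l_k(\xi)\le(z-1)\delta$ at every level. The variable $\sqrt{2^dk}\,l_k(\xi)/\delta$ is the norm of a centered Gaussian vector with dimension at most $2^dk$ and covariance at most the identity. By Gaussian concentration, level $k$ fails with probability at most $e^{-(z-2)^2k}$. Summing over levels gives the probability bound.

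On $\mathcal E$ we have $l_k(u-y)-z\delta\le\sqrt{N/k}\,\|u-u^*\|_\infty-\delta$, which proves the first claim. Also

$$l_k(u-u^*)\le l_k(u-y)+l_k(\xi)\le2z\delta+\sqrt{N(\sigma^2+G(u)_+)} .$$

It therefore suffices to prove that, for all $v\in H$,

$$\|v\|^2\le C\frac kN\,l_k(v)^2+Ck^{-2r}\|v\|_H^2. \tag{11}$$

For a function $w$ on $\mathbb R^d$, put $[w]^2=\sum_i\|\partial_i^{s_i}w\|^2$. Let $3Q$ be the union of a box and its neighbors. For the unit lattice, apply the Sobolev embedding to $w$ multiplied by translates of a fixed cutoff. Leibniz's rule gives

$$\sum_Q\sup_{3Q}|w|^2\le C(\|w\|^2+[w]^2).$$

Split $w=w_0+w_1$ into frequencies below and above $\eta_1\le1$. Apply this inequality to $\nabla w_0$ and to $w_1$, noting that $\|w_1\|\le C_{\eta_1}[w]$. This yields

$$\sum_Q(\operatorname{osc}_{3Q}w)^2\le C\eta_1^2\|w\|^2+C_{\eta_1}[w]^2 .$$

Now extend $v$ and rescale the boxes of level $k$ to unit cubes. Each derivative $\partial_i^{s_i}$ gains the factor $k^{-r}$, so

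$$\frac1k\sum_Q(\operatorname{osc}_{3Q}v)^2\le C\eta_1^2\|v\|^2+C_{\eta_1}k^{-2r}\|v\|_H^2. \tag{12}$$

For each $Q$ meeting $\Omega$, choose the box $Q'\subset3Q$ supplied by Assumption 4, and let $v_{Q'}$ be the mean of $v$ over its sensors. Then $\sup_Q|v|\le|v_{Q'}|+\operatorname{osc}_{3Q}v$. Each $Q'$ is chosen at most $3^d$ times and $N_{Q'}\ge c_0N/k$, so

$$\frac1k\sum_Qv_{Q'}^2\le\frac{3^d}{c_0N}\sum_{Q'}N_{Q'}v_{Q'}^2\le C\frac kN\,l_k(v)^2 .$$

Finally, $\|v\|^2\le k^{-1}\sum_Q\sup_Q|v|^2$, summed over the boxes meeting $\Omega$. Taking $\eta_1$ small enough to absorb the first term of (12) proves (11). ∎

Call a pair $(\bar u,\bar p)\in\mathcal X\times\mathcal P$ *accurate* if

$$\max\{\|\bar u-u^*\|_H,\ \|\bar u-u^*\|_\infty,\ \|\bar p-p^*\|_{\mathcal P}\}\le\sigma,\qquad\lambda J(\bar p)\le\sigma^2 .$$

The next proposition is the central estimate. It is a weighted, constrained form of weak quasi-convexity in the sense of Hardt et al. (2018).

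**Proposition 6 (A Global Descent Direction).** *There are constants $\eta>0$, $\kappa\in(0,1]$, $\mu\in(0,\frac12]$ and $C_1$ with the following property. Suppose that $(A,b)$ is $\eta$-admissible and $k_N\ge C_1A^{1/r}$. On $\mathcal E$, for all $u\in\mathcal X$, $p\in\Pi$ and accurate $(\bar u,\bar p)$,*

$$F'(u,p)[u-\bar u,\ \kappa(p-\bar p)]\ge\mu F(u,p)-C_1\varepsilon^2\big(1+G(u)_+/\sigma^2\big), \tag{13}$$

$$\|u-u^*\|_H^2+\|B_p\|_Y^2\le C_1F(u,p)+C_1\varepsilon^2\big(1+G(u)_+/\sigma^2\big). \tag{14}$$

*Proof.* Write $e=u-u^*$, $X=\|e\|_H$, $E=\|e\|$ and $Z=\|B_p\|_Y$. Since the residual is affine in $p$, its derivative in the direction appearing in (13) is

$$\dot{\mathcal R}=\partial_u\mathcal R(u,p)[u-\bar u]+\kappa\big(\mathcal R(u,p)-\mathcal R(u,\bar p)\big).$$

The expression $\mathcal R(u,p)-\mathcal R(u,\bar p)-B_p$ equals

$$[\mathcal R(u,p)-\mathcal R(u^*,p)]-[\mathcal R(u,p^*)-\mathcal R(u^*,p^*)]+[\mathcal R(u,p^*)-\mathcal R(u,\bar p)].$$

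Its norm is at most $C(X+\sigma)$, by Assumptions 2 and 3 and $\sigma\le1$. Assumption 2 also gives $\|\mathcal N_p'(u)v\|_Y\le C_0\|Dv\|$. Hence, with $\Xi=C(\|De\|+\rho+\sigma)$,

$$\mathcal R(u,p)=\mathcal L_pe+B_p+w_1,\qquad\dot{\mathcal R}=\mathcal L_pe+\kappa B_p+w_2, \tag{15}$$

where $\|w_1\|_Y\le\Xi$ and $\|w_2\|_Y\le C\kappa X+\Xi$. These constants do not depend on $\kappa$. Expanding,

$$\langle\mathcal R,\dot{\mathcal R}\rangle\ge\|\mathcal L_pe\|_Y^2+\kappa Z^2-C\kappa X(X+Z)-2|\langle\mathcal L_pe,B_p\rangle|-C\Xi(X+Z)-\Xi^2 .$$

By Assumption 2, $\|\mathcal L_pe\|_Y^2\ge X^2/(2C_0^2)-E^2$. Young's inequality gives $C\kappa X(X+Z)\le\frac\kappa2Z^2+C''\kappa X^2$ for a constant $C''$ independent of $\kappa$. Fix $\kappa$ so small that the first three terms total at least

$$\tfrac\kappa2(X^2+Z^2)-E^2 .$$

Now take $\eta=\kappa/16$. By (5),

$$2|\langle\mathcal L_pe,B_p\rangle|\le2(\eta X+AE)(Z+b)\le\tfrac\kappa4(X^2+Z^2)+C(A^2E^2+b^2).$$

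Young's inequality, followed by (1) with a sufficiently small parameter, gives

$$C\Xi(X+Z)+\Xi^2\le\tfrac\kappa8(X^2+Z^2)+C(E^2+\rho^2+\sigma^2).$$

Therefore

$$\langle\mathcal R,\dot{\mathcal R}\rangle\ge\tfrac\kappa8(X^2+Z^2)-C(A^2E^2+b^2+\rho^2+\sigma^2).$$

Apply (10) at the smallest level $k\ge C_2A^{1/r}$. For a large constant $C_2$, the resulting multiple of $A^2k^{-2r}X^2$ is at most $\frac\kappa{16}X^2$. This level is available if $C_1\ge2C_2$. Since $A^2k\le C\varepsilon^2/\sigma^2$, we obtain

$$\langle\mathcal R,\dot{\mathcal R}\rangle\ge\tfrac\kappa{16}(X^2+Z^2)-C\varepsilon^2(1+G_+/\sigma^2). \tag{16}$$

By (15), $\|\mathcal R\|_Y$ and $\|\dot{\mathcal R}\|_Y$ are both at most $C(X+Z+\varepsilon)$. The bound on $\dot{\mathcal R}$, with Cauchy–Schwarz and Young's inequality, turns (16) into (14). The bound on $\mathcal R$ turns (16) into (13) once we add

$$\kappa\lambda J'(p)[p-\bar p]\ge\kappa\lambda\big(J(p)-J(\bar p)\big)\ge\kappa\lambda J(p)-\sigma^2 .\qquad∎$$

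At a Karush–Kuhn–Tucker point of (2) with $p\in\Pi$, the left side of (13) is nonpositive, because $G$ is convex and $G(\bar u)<0$. Every such point therefore satisfies (6).

**Proposition 7 (Wide Networks).** *Let $\mathcal Z$ be $H$ or $H^j(\Omega)$, and let $\epsilon_0,\zeta\in(0,1)$. Fix $v\in\mathcal Z$ and an extension of $v$ in the corresponding space on $\mathbb R^d$, with $L^2$ norm at most $M$, where $M\ge1$. For $K\ge1$ sufficiently large in terms of $v$ and $\epsilon_0$, put*

$$R=CM\big(KS^{d+1}/\zeta\big)^{1/2}e^{CK^2/S^2}.$$

*Let $\Gamma\ge R$, and let $m$ exceed a fixed polynomial in $S,\Gamma,K,1/\epsilon_0,1/\zeta$. With probability at least $1-\zeta$, there is $\bar\vartheta$ with $\|\bar\vartheta-\vartheta^0\|\le R$ such that*

$$\|\phi(\vartheta)+\phi'(\vartheta)[\bar\vartheta-\vartheta]-v\|_{\mathcal Z}\le\epsilon_0\qquad\text{whenever }\|\vartheta-\vartheta^0\|\le\Gamma. \tag{17}$$

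*On this ball, $\phi,\phi',\phi''$ are bounded in $\mathcal X$ by a polynomial in $S,\Gamma,\log(m/\zeta)$. If the extension has norm at most $M$ in the smoother space of Theorem 1(ii), then $K=CM/\epsilon_0$ suffices.*

*Proof.* Let $\Lambda$ denote polynomials in $S,\Gamma,\log(m/\zeta)$. The proof uses $O(L)$ events, and we give each a failure probability $\zeta/(CL)$.

For $\mathbf v\in\mathcal X^m$, let $|\mathbf v|_2$ and $|\mathbf v|_\infty$ be the $\ell^2$ and $\ell^\infty$ norms of $(\|v_i\|_{\mathcal X})_i$. Write $\odot$ for the entrywise product. Because $\mathcal X$ is a Hilbert space and an algebra,

$$|W\mathbf v|_2\le\|W\|_{\rm op}|\mathbf v|_2,\qquad|\mathbf v\odot\mathbf v'|_2\le C|\mathbf v|_\infty|\mathbf v'|_2,\qquad\|\mathbf v^T\mathbf v'\|_{\mathcal X}\le C|\mathbf v|_2|\mathbf v'|_2 .$$

Composition with $\psi$ is smooth on $\mathcal X$. The standard Sobolev composition estimate gives $\|\psi^{(i)}(w)\|_{\mathcal X}\le C(1+\|w\|_{\mathcal X})^n$ for $i\le3$.

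**Step 1: derivatives.** At initialization, with high probability, $\|W^\ell\|_{\rm op}\le3\sqrt m$ for $\ell\ge2$. Given the earlier layers, each $q_i^\ell$ is a centered Gaussian in $\mathcal X$. Its second moment is at most $C+|h^{\ell-1}|_\infty^2$, or $CS^2$ if $\ell=1$. Gaussian concentration and a union bound give $|q^\ell|_\infty\le\Lambda$.

Define the backpropagated vectors

$$a^L=a,\qquad a^\ell=m^{-1/2}(W^{\ell+1})^T\big(\psi'(q^{\ell+1})\odot a^{\ell+1}\big).$$

Each entry $a_i^\ell$ equals $a^T\mathbf v$, where $\mathbf v$ is the image of the $i$-th unit vector under the successive maps $\mathbf v\mapsto\psi'(q)\odot m^{-1/2}W\mathbf v$ of the later layers. At initialization $\mathbf v$ is independent of $a$, and $|\mathbf v|_2\le\Lambda$. Concentration therefore gives $|a^\ell|_\infty\le\Lambda$ as well.

Let dots denote differentiation along a unit speed line in the ball. Then $|\dot q^1|_2\le CS$, and

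$$\dot h^\ell=\psi'(q^\ell)\odot\dot q^\ell,\qquad\dot q^{\ell+1}=m^{-1/2}\big(\dot W^{\ell+1}h^\ell+W^{\ell+1}\dot h^\ell\big)+\dot w^{\ell+1}.$$

If $|\dot q^\ell|_2\le\Lambda$ throughout the ball, integration from $\vartheta^0$ gives $|q^\ell|_\infty\le\Lambda$ there. The recursion then gives $|\dot q^{\ell+1}|_2\le\Lambda$. By induction both bounds hold for every $\ell$.

In the same way, differentiating the recursion for $a^\ell$ gives

$$|\dot a^\ell|_2\le\Lambda\big(|a^{\ell+1}|_\infty+|\dot a^{\ell+1}|_2\big).$$

Downward induction and integration give $|a^\ell|_\infty\le\Lambda$ throughout the ball. These estimates bound $\phi$ and $\dot\phi$. Differentiating twice,

$$\sqrt m\,\ddot\phi=2\dot a^T\dot h^L+\sum_{\ell=1}^L(a^\ell)^T\big(\psi''(q^\ell)\odot\dot q^\ell\odot\dot q^\ell\big)+\frac2{\sqrt m}\sum_{\ell=2}^L\big(\psi'(q^\ell)\odot a^\ell\big)^T\dot W^\ell\dot h^{\ell-1}.$$

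Each term has norm at most $\Lambda$. Hence, on the ball,

$$\|\phi''\|\le\Lambda/\sqrt m. \tag{18}$$

**Step 2: the first layer.** Let $v_K(x)=\int_{|\nu|\le K}\hat v(\nu)e^{i\nu\cdot x}d\nu$ be the Fourier truncation of the extension. Then $v_K\to v$ in $\mathcal Z$, with error at most $CM/K$ in the smoother case.

Let $\chi_0$ be a smooth cutoff, equal to one on $[-1,1]$ and supported in $[-2,2]$. Put $\varphi(\tau)=e^{-i\tau}\chi_0(\tau/(2\sqrt dK))$. We have $\psi''(t)=(2-t^2)\Phi'(t)$ and $\int\psi''(t)e^{-it}dt=2e^{-1/2}$. Two integrations by parts and the Gaussian tail bound give

$$\int\psi(t+\tau)\varphi''(\tau)\,d\tau=2e^{-1/2}e^{it}+O(e^{-K^2/4})$$

in $C^n([-\sqrt dK,\sqrt dK])$. Let $\varrho$ be the density of $(\nu,\tau)\sim N(0,S^2I_{d+1})$, and define

$$\mathsf A(\nu,\tau)=\frac{e^{1/2}}{2\varrho(\nu,\tau)}\operatorname{Re}\big[\hat v(\nu)\varphi''(\tau)\big]\mathbf 1_{|\nu|\le K}.$$

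Then $\mathbb E[\mathsf A\,\psi(\nu\cdot x+\tau)]$ differs from $v_K$ by at most $CMK^{n+d/2}e^{-K^2/4}\le CM/K$ in $\mathcal X$. Choose $K$ so that this expectation is within $\epsilon_0/3$ of $v$ in $\mathcal Z$. The lower bound for $\varrho$ on the support of $\mathsf A$ gives

$$\mathbb E\mathsf A^2\le CM^2KS^{d+1}e^{CK^2/S^2}.$$

Using the initial weights, put $\bar a^1_i=m^{-1/2}\mathsf A(SW_i^1,Sw_i^1)$. By Markov's inequality, $\|\bar a^1\|\le6^{-L}R$. The function $m^{-1/2}(\bar a^1)^Th^1$ is an average of $m$ independent copies of $\mathsf A\,\psi(\nu\cdot x+\tau)$. Each has second moment at most $CK^{2n}\mathbb E\mathsf A^2$ in $\mathcal X$.

**Step 3: the other layers.** Still at initialization, set $\bar a^{\ell+1}=2m^{-1/2}W^{\ell+1}\bar a^\ell$. Then $\|\bar a^{\ell+1}\|\le6\|\bar a^\ell\|$, and

$$m^{-1/2}(\bar a^{\ell+1})^Th^{\ell+1}=\frac1m\sum_{i=1}^m2\big(W_i^{\ell+1}\bar a^\ell\big)\psi(q_i^{\ell+1}).$$

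Given the earlier layers, the summands are independent, with second moment at most $\Lambda$. Since $\psi(t)-\psi(-t)=t$, Gaussian symmetry shows that their mean is

$$\mathbb E\big[(W_i^{\ell+1}\bar a^\ell)\,q_i^{\ell+1}\big]=m^{-1/2}(\bar a^\ell)^Th^\ell .$$

Apply Chebyshev's inequality at each layer. For $m$ as stated, $m^{-1/2}(\bar a^L)^Th^L$ is within $2\epsilon_0/3$ of $v$.

Define $\bar\vartheta$ by adding $\bar a^L$ to the output weights of $\vartheta^0$. The function just constructed is $\phi'(\vartheta^0)[\bar\vartheta-\vartheta^0]$. By (18) and $\phi(\vartheta^0)=0$, both this function and $\phi(\vartheta)+\phi'(\vartheta)[\bar\vartheta-\vartheta]$ are within $\Lambda/\sqrt m$ of $\phi(\bar\vartheta)$. This proves (17). ∎

**Proof of Main Result:** Work on $\mathcal E$. Take the constants of Proposition 6, and require $\beta\ge\max\{1,2C_1\varepsilon^2/\sigma^2\}$.

The gradients of $f$ and $g$ are locally Lipschitz. By Proposition 4, every step is therefore defined and $V_\beta$ never increases. Proposition 5 gives $G(0)\le C$, so $\lambda\le\bar V$ for a deterministic $\bar V=C\beta$. Since

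$$\lambda J(p^{(t)})\le V_\beta(\theta^{(0)})<\lambda,$$

every $p^{(t)}$ lies in $\Pi$.

Next we choose the comparison point. As $p^*$ minimizes $J$, we have $J(\bar p)\le C\|\bar p-p^*\|_{\mathcal P}^2$. Thus any pair within $\epsilon_0=\sigma/(C\sqrt\beta)$ of $(u^*,p^*)$ is accurate. We apply Proposition 7 to $u^*$ and, in the functional case, to $p^*-p^0$, with failure probability $\zeta/2$ each. In the vector case we take $\bar\theta_p=p^*$.

Let $\bar R$ be the resulting bound on $\|\bar\theta-\theta^{(0)}\|$. It depends on neither $m$ nor $\Gamma$, so we may set

$$\bar U=\tfrac12\bar R^2+\bar V/c,\qquad\tau^*=\bar U/\sigma^2,\qquad\Gamma=1+\bar R+\sqrt{2\bar V(\tau^*+1/c)},$$

and then choose $m_0$ from Proposition 7.

For $\|\theta-\theta^{(0)}\|\le\Gamma$, let $(\bar u,\bar p)$ be the linearization of $(u_\theta,p_\theta)$ at $\theta$, evaluated at $\bar\theta$. This pair is accurate by (17). The chain rule and convexity of $G$ give

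$$\nabla g^T(\theta-\bar\theta)=G'(u_\theta)[u_\theta-\bar u]\ge G(u_\theta)-G(\bar u)\ge g(\theta).$$

Likewise, $\langle\nabla f,\theta-\bar\theta\rangle_\kappa$ equals the left side of (13). Combining (9), (13) and the choice of $\beta$, every iterate in this ball satisfies

$$U(\theta^{(t+1)})-U(\theta^{(t)})\le-\gamma_t\big[\mu V_\beta(\theta^{(t)})-C_1\varepsilon^2\big]. \tag{19}$$

We now show that the iterates stay in the ball long enough. Let $\tau_t=\sum_{s<t}\gamma_s$. Proposition 4 and Cauchy–Schwarz give

$$\|\theta^{(t)}-\theta^{(0)}\|\le\sum_{s<t}\gamma_s\|\omega(\theta^{(s)})\|\le\sqrt{2\bar V\tau_t}.$$

This is at most $\Gamma-1$ while $\tau_t\le\tau^*+1/c$. On the ball of radius $\Gamma$, Assumptions 1 and 3 and Proposition 7 bound $\|\omega\|$ and $L_f+\beta L_g$ by a polynomial $\Lambda_1$ in $N,\beta,S,\Gamma,\log(m/\zeta)$. For $G$ we use here that its gradient is Lipschitz and vanishes at $u^*$.

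From the ball of radius $\Gamma-1$, any trial step with $\gamma\le\min\{1/c,1/\Lambda_1\}$ stays in the larger ball and passes (4). Thus $\gamma_t\ge1/(2\max\{c,\Lambda_1\})$ there. The first time $T$ with $\tau_T\ge\tau^*$ consequently satisfies

$$T\le1+2\tau^*\max\{c,\Lambda_1\},\qquad\tau_T\le\tau^*+1/c .$$

Sum (19) over $t<T$. Since $U\ge0$, $U(\theta^{(0)})\le\bar U$ and $V_\beta$ is nonincreasing,

$$\mu V_\beta(\theta^{(T)})\le C_1\varepsilon^2+\bar U/\tau_T\le(C_1+1)\varepsilon^2 .$$

By monotonicity this bound holds for every $t\ge T$, even if the weights later leave the ball. Hence, for all such $t$,

$$F(u^{(t)},p^{(t)})\le C\varepsilon^2,\qquad G(u^{(t)})_+\le C\varepsilon^2/\beta\le C\sigma^2 .$$

Now (14) gives (6), and (10) gives (7). This proves (i).

Under the hypotheses of (ii), $K=CM/\epsilon_0\le CS$. The exponential factor in Proposition 7 is then bounded, and $M,\beta,1/\sigma$ are at most $S^2$. Thus $\bar R,\tau^*,\Gamma,m_0$ and the bound on $T$ are polynomial as claimed. ∎

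**Proof of Corollary 2:** Put $o=j-1$ for Darcy and $o=j$ for Schrödinger, so that $o\ge1$.

The set $\Pi$ is bounded in $C^1(\bar\Omega)$ for Darcy and in $C(\bar\Omega)$ for Schrödinger. For Darcy, the $C^1$ bound and a large $R_2$ force $p\ge p_{\min}/4$ on $\Pi$. Assumption 2 then follows from the global $H^2$ estimate (Gilbarg and Trudinger, 2001, Theorem 8.12). For Schrödinger we place $pu$ in $\mathcal N_p$. Assumption 3 holds because each residual is a bounded bilinear map plus an affine map. Elliptic regularity bounds $\|u^*\|_{H^{o+2}}$ uniformly in $p^\dagger$ (see Nickl et al., 2020).

Let $p^*$ be the Fourier truncation, at frequency $C/\sigma^2$, of an extension of $p^\dagger$. By Sobolev embedding it is within $\min\{\sigma,p_{\min}/2\}$ of $p^\dagger$, in $C^1$ for Darcy and in $C^0$ for Schrödinger. For $R_1$ large we obtain $J(p^*)=0$, $\rho\le C\sigma$ and $M\le C/\sigma^2$.

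We verify (5). The boundary component of $B_p$ vanishes. Its interior component is $-\nabla\cdot((p-p^*)\nabla u^*)$ or $(p-p^*)u^*$, and is uniformly bounded in $H^o$. For $h,\eta_1\in(0,1]$, interpolation gives

$$\|B_p\|_{H^1}\le Ch^{-1}(\|B_p\|+h^o),\qquad\|v\|_{H^1}\le h\Theta,\qquad\Theta:=\eta_1\|v\|_{H^2}+C\eta_1^{-1}h^{-2}\|v\| .$$

Integrate by parts once, and use the trace inequality $\|w\|_{L^2(\partial\Omega)}^2\le C\|w\|\|w\|_{H^1}$. This gives

$$\begin{aligned}|\langle\mathcal L_pv,B_p\rangle|&\le C\|v\|_{H^1}\|B_p\|_{H^1}+C\big(\|v\|_{H^1}\|v\|_{H^2}\|B_p\|\|B_p\|_{H^1}\big)^{1/2}\\&\le C\Big(\Theta+\sqrt{\Theta\|v\|_{H^2}}\Big)(\|B_p\|+h^o).\end{aligned}$$

Since $\sqrt{\Theta\|v\|_{H^2}}\le\eta_1^{1/2}\|v\|_{H^2}+\eta_1^{-1/2}\Theta$, a small fixed $\eta_1$ makes $(A,b)=(Ch^{-2},h^o)$ admissible. Thus

$$\varepsilon\le C\big(h^o+\sigma h^{-2-d/2}\big).$$

Take $h=N^{-1/(2o+4+d)}$, so that $\varepsilon\le Ch^o$. The conditions on $k_N$, $\beta$ and $S$ hold for large $N$. Choosing $k\asymp h^{-d}$ in (7) gives $\|u^{(t)}-u^*\|\le Ch^{o+2}$.

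It remains to show that $\|p-p^\dagger\|\le C\|\mathcal R(u^*,p)\|_Y$. For Schrödinger the residual is $(p-p^\dagger)u^*$, and $u^*$ is uniformly positive by the maximum principle.

For Darcy we use a classical multiplier argument (compare Ito and Kunisch, 1994). With $w=(p-p^\dagger)/p^\dagger$, the residual is $\mathfrak fw-p^\dagger\nabla u^*\cdot\nabla w$. Multiplying by $w$ and integrating gives

$$\langle\mathcal R(u^*,p),w\rangle=\frac12\int_\Omega\mathfrak fw^2-\frac12\int_{\partial\Omega}p^\dagger(\partial_{\mathbf n}u^*)w^2\ge\frac{\min\mathfrak f}2\|w\|^2,$$

because $u^*\ge0$ and $u^*|_{\partial\Omega}=0$ imply $\partial_{\mathbf n}u^*\le0$. In both models, (6) now gives $\|p^{(t)}-p^\dagger\|\le Ch^o$. ∎

**Proof of Corollary 3:** The vectors $B_p$ span a finite dimensional subspace of $Y$. Consider the functionals $v\mapsto\langle\mathcal L_pv,B\rangle$, with $p\in\Pi$ and $B$ a unit vector in that subspace. They form a bounded subset of a finite dimensional subspace of $H^*$, hence a precompact set.

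Since $H\to L^2$ is injective, the functionals given by $L^2$ inner products are dense in $H^*$. Finitely many of them therefore form an $\eta$-net of this set. It follows that $(A,0)$ is $\eta$-admissible for some finite $A$, independent of $N$ and $\delta$. Thus $\varepsilon\le C(\rho+\sigma)$. Injectivity in finite dimensions gives $\|p-p^*\|\le C\|B_p\|_Y$, and (6) completes the proof. ∎
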